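# Two-Sided Information Bounds for Generalized Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Shi (2014) gave sufficient conditions for the information consistency of Gaussian process regression with an exponential family response. We determine the order of the underlying Kullback–Leibler divergence for each true curve, mean function, covariance kernel and design. We assume a canonical link, a bounded true canonical parameter, bounded prior variances, and a growth condition satisfied by the normal, binomial and Poisson families. If the response takes at least three values, the divergence lies between two constant multiples of $H+\log|I+C^2|$, where $H$ is a penalized approximation error and $C$ is the covariance matrix. The constants do not depend on the sample size or on the dimension of the covariates. This gives a necessary and sufficient condition for information consistency, which also applies to estimated means and hyper-parameters when the estimates are held fixed in the divergence. For binary responses the upper bound is unchanged, and the lower bound holds with a leverage correction that cannot be omitted. Two examples give exact rates for a periodic Matérn kernel and a sharp threshold for the number of covariates.

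## 1 Introduction

In the generalized Gaussian process functional regression (GGPFR) model of Wang and Shi (2014), a response curve $z(t)$ from an exponential family is related to functional covariates $x(t)$ by
$$
E(z(t)\mid\tau)=b'\{\mu(t)+\tau(x(t))\},\qquad \tau\sim GP(0,k(\cdot,\cdot;\theta)). \tag{1}
$$
Here $b'$ is the inverse of the canonical link, $\mu$ is a mean function and $k$ is a covariance kernel. Let $D_n$ be the Kullback–Leibler divergence between the true distribution of $n$ observations on a curve and their distribution under (1). By the chain rule, $D_n$ is the cumulative excess log loss incurred in predicting the observations one at a time. The prediction is called information consistent if $ED_n=o(n)$.

The main theorem of Wang and Shi (2014) concerns a known mean and a true latent function $\tau_0$ in the reproducing kernel Hilbert space (RKHS) of $k$. Its error bound has the form
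$$
D_n\le \tfrac12\|\tau_0\|_k^2+\tfrac12\log|I+\delta C|+K, \tag{2}
$$
where $C$ is the covariance matrix at the observed covariates. This bound does not tell us when prediction fails. It gives no information about curves outside the RKHS, and it leaves open whether the log determinant has the correct order.

The aim of this paper is to replace (2) by an equivalence. Suppose that the true canonical parameter and the prior variances are bounded, and that $b$ satisfies a mild growth condition. For every such family with at least three support points we prove that
$$
c\,\{H_n+\log|I+C^2|\}\le D_n\le K\,\{H_n+\log|I+C^2|\}, \tag{3}
$$
where $H_n$ measures how well the mean and the RKHS together approximate the true curve. Nothing is assumed about the smoothness of the curve, the eigenvalues or eigenfunctions of the kernel, or the distribution of the covariates. The result has three consequences.

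1. The correct regret term involves $C^2$. It can be of smaller order than the term in (2).
2. Information consistency holds if and only if the expected approximation and regret terms are both $o(n)$.
3. Among the families considered, the binary ones are the only exception to (3). For them we prove the lower bound with an explicit correction.

The paper is organized as follows. Section 2 specifies the model and the terms in the bounds. Section 3 reviews earlier work and states the theorem. Examples are given in Section 4, and Section 5 discusses the remaining questions. The proofs are in the appendices.

## 2 Generalized Gaussian process regression model

### 2.1 The Model

Let $p(z\mid\alpha)=\exp\{z\alpha-b(\alpha)\}$ be a density with respect to a measure on $\mathbb R$ that is not concentrated at one point. We assume throughout that $b$ is finite on $\mathbb R$, so that $b$ is smooth and $b''>0$. A known constant dispersion parameter can be absorbed into $z$ and $b$. We call the family *binary* if its support has exactly two points.

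A curve is observed at $t_1,\dots,t_n$ with covariates $x_1,\dots,x_n$. Its true canonical parameters are $\eta_i=\mu_0(t_i)+\tau_0(x_i)$. The fitted model uses a mean $\mu$ and a kernel $k$, neither of which has to be correct. Put
$$
\Delta_i=\eta_i-\mu(t_i),\qquad C=(k(x_i,x_j))_{i,j\le n},\qquad \Pi=N(0,C).
$$
The matrix $C$ may be singular. The true and fitted densities of $z=(z_1,\dots,z_n)$ are
$$
p_0(z)=\prod_i p(z_i\mid\eta_i),\qquad p_{gp}(z)=\int\prod_i p(z_i\mid\mu(t_i)+g_i)\,d\Pi(g),
$$
and $D_n=D[p_0,p_{gp}]=\int p_0\log(p_0/p_{gp})$.

We use the following conditions, in which $B$ and $\kappa$ are positive constants.

**(A)** $|\eta_i|\le B$ and $C_{ii}\le B$ for all $i$.

**(G1)** $b(\alpha)\le\kappa e^{\kappa|\alpha|}$ for all $\alpha$.

**(G2)** $|b'(\alpha)|\le\kappa(1+|\alpha|+|b(\alpha)|)$ for all $\alpha$.

With a larger $\kappa$, (G1) follows from the condition $|b''(\alpha)|\le e^{\kappa\alpha}$ of Wang and Shi (2014). It also follows from (G2), by Gronwall's inequality. Condition (G2) holds for the normal and Poisson families and for every family with bounded support.

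### 2.2 Approximation, Regret and Leverage Terms

The divergence between $p(\cdot\mid\eta_i)$ and $p(\cdot\mid\eta_i+u)$ is
$$
d_i(u)=b(\eta_i+u)-b(\eta_i)-b'(\eta_i)u .
$$
Let $\mathcal H$ be the RKHS of $k$, and let $S=C(I+C)^{-1}$. Define
$$
H_n=\min_{f\in\mathcal H}\Big\{\tfrac12\|f\|_k^2+\sum_{i=1}^n d_i\big(f(x_i)-\Delta_i\big)\Big\},\qquad
\Gamma_n=\log|I+C^2|,\qquad L_n=\sum_{i=1}^nS_{ii}^2 .
$$
We call these the approximation, regret and leverage terms. If $\mu=\mu_0$ and $\tau_0\in\mathcal H$, then $H_n\le\frac12\|\tau_0\|_k^2$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $C$, then
$$
L_n\le\operatorname{tr}S^2\le\sum_j\min(\lambda_j^2,1)\le\Gamma_n/\log 2. \tag{4}
$$

## 3 Consistency

For regular parametric models, the asymptotic behaviour of $D_n$ was found by Clarke and Barron (1990). For Gaussian process priors, Seeger, Kakade and Foster (2008) proved bounds of the type (2) when the log likelihood has bounded curvature, following Kakade and Ng (2005). Wang and Shi (2014) allowed exponentially growing curvature, and Sofro, Shi and Cao (2017) treated multivariate counts. Van der Vaart and van Zanten (2011) obtained upper rates for curves outside the RKHS. More recent upper bounds include those of Clerico et al. (2025) for generalized linear models, Ohn (2026) for approximate posteriors, and Jun and Ohn (2026) for aggregated Gaussian processes.

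Less is known in the other direction. Castillo (2008) gave lower bounds for posterior contraction rates. For a normal response with unit variance there is the identity
$$
2D_n=\Delta^T(I+C)^{-1}\Delta+\log|I+C|-\operatorname{tr}S, \tag{5}
$$
from which Jin, Banerjee and Montúfar (2021) derived exact orders under power-law assumptions. For other responses $p_{gp}$ is an intractable $n$-dimensional integral. We know of no earlier matching bounds for such responses that hold for each curve, kernel and design.

**Theorem 1.** *Assume (A). There are positive constants $c$, $K$ and $\delta$, depending only on the exponential family and on $B$ (and on $\kappa$ in part (i)), such that the following hold for every $n$.*

*(i) Under (G1), for every $f\in\mathcal H$, with $u_i=f(x_i)-\Delta_i$,*
$$
D_n\le\tfrac12\|f\|_k^2+K\sum_{i=1}^nu_i^2e^{\kappa|u_i|}+\tfrac14\log|I+\delta^2C^2|. \tag{6}
$$
*Under (G2),*
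$$
D_n\le K(H_n+\Gamma_n). \tag{7}
$$

*(ii) If the family is not binary, then*
$$
D_n\ge c\,(H_n+\Gamma_n). \tag{8}
$$

*(iii) If the family is binary, then*
$$
D_n+L_n\ge c\,(H_n+\Gamma_n). \tag{9}
$$

*Parts (ii) and (iii) need no growth condition.*

These inequalities are deterministic. The design, the true curve, the mean and the kernel may therefore be random and may change with $n$. In particular, $\mu$ and $\theta$ may be replaced by any estimates, provided these are held fixed in the integral defining $D_n$. In the next statement $E$ averages over all such randomness.

**Corollary 1.** *Assume (G2), and suppose that (A) holds almost surely with the same $B$ for all $n$. If the family is not binary, then $ED_n=o(n)$ if and only if*
$$
EH_n=o(n)\qquad\text{and}\qquad E\log|I+C|=o(n). \tag{10}
$$
*For a binary family, (10) is sufficient, and the first condition is necessary whenever the second holds.*

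The lemmas are proved in Appendices A–C, and the theorem and corollary are deduced in Appendix D.

**Remark 1.** Let $\mu=\mu_0$ and $\tau_0\in\mathcal H$. Taking $f=\tau_0$ in (6) gives
$$
D_n\le\tfrac12\|\tau_0\|_k^2+\tfrac14\log|I+\delta^2C^2|.
$$
This implies (2), because $1+\delta^2\lambda^2\le(1+\delta\lambda)^2$. The gain can be unbounded. For $\tau_0=0$ and $C=n^{-1/2}I$, the right side of (2) has order $\sqrt n$, while the new bound is $O(1)$. Remark A.1 recovers the consistency statement of Wang and Shi (2014) for convergent hyper-parameter estimates.

**Remark 2.** If $\tau_0\in\mathcal H$ and the mean is estimated with a bounded error, (6) adds a constant multiple of $\sum_i\{\hat\mu(t_i)-\mu_0(t_i)\}^2$. The corresponding term in Remark A.2 of Wang and Shi (2014) is linear in the error, and its derivation uses a bounded $b'$, which excludes Poisson data.

**Remark 3.** The term $L_n$ cannot be deleted from (9). For a Bernoulli response with $\eta_i=\mu(t_i)=0$ and $C=I$, symmetry gives $p_{gp}=p_0$. Thus $D_n=0$, although $\Gamma_n=n\log2$. Whenever $L_n=o(H_n+\Gamma_n)$, however, (8) holds for binary data for all large $n$.

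**Remark 4.** If the coordinates of $(I+C)^{-1}\Delta$ are bounded by $B$, then $H_n$ has the same order as $\Delta^T(I+C)^{-1}\Delta$; see Remark A.2. In that case, for a non-binary family satisfying (G2), the Gaussian formula (5) gives $D_n$ up to a constant factor.

## 4 Examples

We assume (G2) in this section, and write $\asymp$ for equality up to factors that do not depend on $n$.

### 4.1 Periodic Matérn Covariance

Let $x_i=t_i=i/n$, let $\mu=\mu_0$ be bounded, and take
$$
k(x,x')=\sum_{j\in\mathbb Z}\frac{\cos 2\pi j(x-x')}{(1+j^2)^{\nu+1/2}},\qquad
\tau_0(x)=\sum_{j\in\mathbb Z}\frac{\cos 2\pi jx}{(1+j^2)^{s/2+1/4}},
$$
with $\nu>0$ and $s>1/2$. The matrix $C$ is circulant. For $-n/2<j\le n/2$, its eigenvalue at frequency $j$ has order $n(1+|j|)^{-2\nu-1}$. The discrete Fourier coefficient of $\Delta$ at that frequency has order $(1+|j|)^{-s-1/2}$. These coefficients are summable, so Remark 4 applies.

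With $J=n^{1/(2\nu+1)}$ we obtain
$$
\Gamma_n\asymp\operatorname{tr}S\asymp J,\qquad L_n=\frac{(\operatorname{tr}S)^2}{n}=o(J),\qquad
H_n\asymp\sum_{1\le j\le n/2}j^{-2s-1}\min(n,j^{2\nu+1}).
$$
The last sum has order $nJ^{-2s}$ if $s<\nu$, and is $O(J)$ otherwise. Hence, as $n\to\infty$,
$$
D_n/n\asymp n^{-2\min(s,\nu)/(2\nu+1)}
$$
for every family, including the binary ones. This is the exponent in the upper bounds of van der Vaart and van Zanten (2011). Theorem 1 also shows that, for this kernel and design, no bounded true curve and no choice of mean can give a rate faster than $n^{-2\nu/(2\nu+1)}$.

### 4.2 Many Covariates

Consider the squared exponential kernel
$$
k(x,x')=a\exp\Big\{-\frac w2\sum_{q=1}^Q(x_q-x'_q)^2\Big\},
$$
where $a,w>0$ are fixed and $Q=Q_n$. Suppose that all coordinates of all covariate vectors are independent draws from one fixed distribution. Let $\pi_1,\pi_2,\dots$ be the eigenvalues of $\exp\{-w(x-x')^2/2\}$ under that distribution. They sum to one. Assume that $h=-\sum_j\pi_j\log\pi_j$ lies in $(0,\infty)$. This holds for normal covariates, where the $\pi_j$ form a geometric sequence.

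For a non-binary family under (A) there is a sharp threshold.

- If $\limsup Q_nh/\log n<1$, then information consistency holds exactly when $EH_n=o(n)$. In particular it holds for a known mean and bounded $\|\tau_0\|_k$.
- If $\liminf Q_nh/\log n>1$, then information consistency fails for every true curve and every mean, even when $\Delta=0$.

To see this, note that the eigenvalues of $k$ are $a\pi_{j_1}\cdots\pi_{j_Q}$. Draw $j_1,\dots,j_Q$ independently from $(\pi_j)$ and put $Z=n\pi_{j_1}\cdots\pi_{j_Q}$. By the law of large numbers, $Z$ tends in probability to $\infty$ in the first case and to $0$ in the second.

Seeger et al. (2008) showed that $E\log|I+C|\le\sum\log(1+n\lambda)$, where the sum runs over the eigenvalues of $k$. In the first case this gives
$$
n^{-1}E\log|I+C|\le E\{Z^{-1}\log(1+aZ)\}\to0 .
$$

In the second case, let $C'\preceq C$ be the covariance matrix formed from the eigencomponents with $n\pi_{j_1}\cdots\pi_{j_Q}\le1$. Then $E\operatorname{tr}C'=na\{1-o(1)\}$. Also $C'_{ii}\le a$, and $E(C'_{ij})^2\le a^2/n$ for $i\ne j$. For $0<t\le1$ it follows that
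$$
E\log|I+C|\ge tE\operatorname{tr}C'-\tfrac12t^2E\operatorname{tr}(C'^2)\ge n\{ta-t^2a^2-o(1)\}.
$$
This has order $n$ when $t<1/a$. Both assertions now follow from Corollary 1.

## 5 Discussion

Under (A) and (G2), the information loss of a non-binary GGPFR model is determined up to constants by one convex minimization and one determinant. The conditions for consistency are then necessary as well as sufficient. They apply to dependent covariates, to curves outside the RKHS and to kernels that change with the sample size.

Several questions remain. We have not determined the order of $D_n$ for binary data when $L_n$ is comparable with $H_n+\Gamma_n$. The constants have not been optimized. The results concern the canonical link and the exact predictive distribution, so they do not cover its Laplace approximation.

Finally, one may let $\hat\theta$ maximize the marginal likelihood of the same observations and vary with $z$ inside the integral. The resulting quantity is no longer a Kullback–Leibler divergence. It is at most the value of $D_n$ at each candidate $\theta$, so our upper bounds still apply, but we claim no lower bound for it.

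## Appendix A. The upper bound

We drop the subscript $n$ and assume (A). The letters $c$ and $K$ denote positive constants with the dependence stated in Theorem 1, and their values may change from line to line.

On each fixed bounded interval, every derivative of $d_i$ is bounded and $d_i''$ is bounded away from zero, uniformly in $i$. By convexity, $d_i(u)\ge c\min(u^2,|u|)$.

For $f$ in the range of $C$, put $\|f\|_C^2=f^TC^+f$, where $C^+$ is the pseudo-inverse. The vectors $(f(x_i))_{i\le n}$ with $f\in\mathcal H$ fill this range, and $\|\cdot\|_C$ is the least RKHS norm of an interpolant. We may therefore work with vectors.

Let $P$ be the projection onto the eigenspaces of $C$ with eigenvalue greater than 1. Put
$$
V=C(I-P),\qquad v_i=V_{ii},\qquad w_i=b''(\eta_i),\qquad \epsilon_i=z_i-b'(\eta_i).
$$
Then $0\preceq V\preceq I$ and $V\preceq 2S$. By (4),
$$
\operatorname{tr}V^2+\operatorname{tr}P=\sum_j\min(\lambda_j^2,1)\le K\Gamma. \tag{11}
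$$
Under $p_0$ the $\epsilon_i$ are independent and centred, with variances $w_i$ and cumulant generating functions $d_i$.

We use the Donsker–Varadhan inequality $E_1\phi\le D[P_1,P_2]+\log E_2e^\phi$, where $E_1$ and $E_2$ are expectations under probability measures $P_1$ and $P_2$. For every distribution $\tilde\Pi$ of $g$ it gives
$$
\log\frac{p_0(z)}{p_{gp}(z)}\le D[\tilde\Pi,\Pi]+E_{\tilde\Pi}\Big\{\sum_id_i(g_i-\Delta_i)-\epsilon^T(g-\Delta)\Big\}, \tag{12}
$$
with equality when $\tilde\Pi$ is the posterior. Seeger et al. (2008) and Wang and Shi (2014) apply (12) with a Gaussian $\tilde\Pi$ whose mean does not involve $z$. We let its mean depend on $z$, which cancels the first-order contribution of the small eigenvalues.

**Lemma 1.** *Inequality (6) holds under (G1). Under (G2) it also holds with $d_i(u_i)$ in place of $u_i^2e^{\kappa|u_i|}$.*

*Proof.* Take $\tilde\Pi=N(f+V\epsilon,\,V+P)$. Then
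$$
D[\tilde\Pi,\Pi]\le\tfrac12\|f+V\epsilon\|_C^2+\tfrac12\sum_{\lambda_j>1}\log\lambda_j .
$$
We have $E\|f+V\epsilon\|_C^2=\|f\|_C^2+\sum_i w_iv_i$ and $E\epsilon^TV\epsilon=\sum_i w_iv_i$. Averaging (12) under $p_0$ therefore gives
$$
D\le\tfrac12\|f\|_C^2+\tfrac12\sum_{\lambda_j>1}\log\lambda_j+\sum_i\big\{Ed_i(u_i+Y_i)-\tfrac12w_iv_i\big\}. \tag{13}
$$
Here $Y_i$ is centred, with cumulant generating function
$$
\Phi_i(t)=\tfrac12(v_i+P_{ii})t^2+\sum_jd_j(tV_{ij}).
$$

Put $\sigma_i=(V^2+P)_{ii}$, so that $v_i^2\le\sigma_i\le1$. Since $|V_{ij}|\le1$, on any fixed bounded interval the function $\Phi_i$ and its first two derivatives are $O(\sqrt{\sigma_i})$, and its third and fourth derivatives are $O(\sigma_i)$. Moreover,
$$
EY_i^4e^{tY_i}=e^{\Phi_i}\big(\Phi_i''''+4\Phi_i'''\Phi_i'+3\Phi_i''^2+6\Phi_i''\Phi_i'^2+\Phi_i'^4\big).
$$
It follows that
$$
EY_i^2\le v_i+K\sigma_i,\qquad |EY_i^3|\le K\sigma_i,\qquad EY_i^4e^{\kappa|Y_i|}\le K\sigma_i ,
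$$
and that $Ee^{t|Y_i|}$ is bounded for each fixed $t$.

Suppose that $|u_i|\le1$. The remainder in the third-order Taylor expansion of $d_i(u_i+y)$ in $y$ is at most $Ky^4e^{\kappa|y|}$. This follows from smoothness for $|y|\le1$ and from (G1) for $|y|>1$. Hence
$$
Ed_i(u_i+Y_i)-\tfrac12w_iv_i\le d_i(u_i)+K|u_i|v_i+K\sigma_i\le K(u_i^2+\sigma_i).
$$
In this range $u_i^2\le Kd_i(u_i)$.

Suppose that $|u_i|>1$. Under (G1), $Ed_i(u_i+Y_i)\le Ke^{\kappa|u_i|}$. Under (G2),
$$
|d_i'(u)|\le K\{1+|u|+d_i(u)\}\le K\{1+d_i(u)\},
$$
so $\log(1+d_i)$ is $K$-Lipschitz. In that case
$$
Ed_i(u_i+Y_i)\le\{1+d_i(u_i)\}Ee^{K|Y_i|}\le Kd_i(u_i).
$$

Substitute these bounds in (13). The terms that do not involve $f$ add up to
$$
\tfrac12\sum_{\lambda_j>1}\log\lambda_j+K\sum_j\min(\lambda_j^2,1).
$$
With $\delta=e^{2K}$, this is at most $\frac14\sum_j\log(1+\delta^2\lambda_j^2)$. $\square$

## Appendix B. The lower bound by the approximation term

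Write $[y]_s=\max\{-s,\min(y,s)\}$, applied coordinatewise to vectors. The function $d_i$ may grow only linearly, so its convex conjugate need not be finite everywhere. We therefore need dual variables with small coordinates. The next lemma constructs them by repeated truncation and projection, a device similar to that of Lyubarskii and Vershynin (2010).

**Lemma 2.** *Fix $s\in(0,1]$. Let $z\sim p_0$, and let $\gamma\sim N(0,V)$ be independent of $z$. Put $\zeta_i=[w_i\gamma_i]_s$ and $X=\epsilon-\zeta$. Then $\operatorname{Cov}(X)\preceq KI$. Moreover $PX=r+e$, where $r$ and $e$ are centred functions of $(\epsilon,\gamma)$ with*
$$
\max_i|r_i|\le s,\qquad E\big(|r|^2+|e|^2+e^TCe\big)\le K\operatorname{tr}P .
$$
*Here $K$ may also depend on $s$.*

*Proof.* Choose $K_0\ge1$ such that $Ee^{|\epsilon_i|}\le K_0$ for all $i$. Let $\tilde\epsilon_i$ have the symmetric Laplace distribution with scale $2K_0$. For $t\ge0$,
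$$
E(\pm\epsilon_i-t)_+\le K_0e^{-t}\le E(\tilde\epsilon_i-t)_+ ,
$$
so $\tilde\epsilon_i$ dominates $\epsilon_i$ in convex order. By the theorem of Strassen (1965), they can be coupled so that $E(\tilde\epsilon_i\mid\epsilon_i)=\epsilon_i$. Take these pairs independent of each other and of a standard normal vector $\xi$, and write $\gamma=V^{1/2}\xi$.

The law of $(\tilde\epsilon,\xi)$ is symmetric. As a product of Laplace and normal laws, it satisfies the dimension-free Poincaré inequality $\operatorname{Var}F\le KE|\nabla F|^2$ (Ledoux, 2001). Applying this to $F$, $F^2$ and $F^4$ shows that every odd $l$-Lipschitz real function $F$ satisfies
$$
EF^2\le Kl^2,\qquad EF^8\le Kl^8. \tag{14}
$$
The vector $X_0=\tilde\epsilon-\zeta$ is an odd $K$-Lipschitz function of $(\tilde\epsilon,\xi)$, and $E(X_0\mid\epsilon,\gamma)=X$. Hence $\operatorname{Cov}(X)\preceq\operatorname{Cov}(X_0)\preceq KI$.

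For $j\ge0$, let $P_j$ project onto the eigenspaces of $C$ with eigenvalue greater than $16^j$. Then $P_0=P$ and $(P_j)_{ii}\le B16^{-j}$. With $s_j=2^{-j-1}s$, define
$$
r^{(j)}=[P_jX_j]_{s_j},\qquad X_{j+1}=P_jX_j-r^{(j)}.
$$
These vectors vanish for large $j$. The map $y\mapsto y-[y]_{s_j}$ is odd and 1-Lipschitz, so all the $X_j$ are odd and Lipschitz with the same constant as $X_0$. The coordinate $(P_jX_j)_i$ therefore has Lipschitz constant at most $K(P_j)_{ii}^{1/2}$. By (14),
$$
E|X_{j+1}|^2\le s_j^{-6}\sum_iE(P_jX_j)_i^8\le K64^j\sum_i(P_j)_{ii}^4\le K64^{-j}\operatorname{tr}P .
$$

By telescoping, $PX_0=\tilde r+\tilde e$, where
$$
\tilde r=\sum_{j\ge0}r^{(j)},\qquad \tilde e=\sum_{j\ge1}(I-P_j)X_j .
$$
Both vectors are odd and hence centred, and $\max_i|\tilde r_i|\le s$. Minkowski's inequality gives
$$
\{E\,\tilde e^T(I+C)\tilde e\}^{1/2}\le K\sum_{j\ge1}(1+16^j)^{1/2}8^{-j}(\operatorname{tr}P)^{1/2}\le K(\operatorname{tr}P)^{1/2}.
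$$
Since $E|PX_0|^2\le K\operatorname{tr}P$, we also have $E|\tilde r|^2\le K\operatorname{tr}P$. Let $r$ and $e$ be the conditional expectations of $\tilde r$ and $\tilde e$ given $(\epsilon,\gamma)$. Jensen's inequality preserves all the bounds. $\square$

From now on, $u=g-\Delta$ and $\omega(y)=\min(y^2,1)$. We write $E_0$ for expectation when $z\sim p_0$ and $g$ is drawn from the posterior given $z$.

**Lemma 3.** *For every family,*
$$
H\le K(D+\Gamma),\qquad \sum_i\{E_0\,\omega(u_i)-KS_{ii}\}_+\le K(D+\Gamma).
$$

*Proof.* We may assume that $D<\infty$.

*Step 1: duality.* Let $d_i^*(y)=\sup_u\{yu-d_i(u)\}$. This function is nonnegative, and it is smooth on the open interval $d_i'(\mathbb R)$. Fix a constant $s\in(0,1]$ such that $[-4s,4s]\subset d_i'([-1,1])$ for all $i$. On $[-4s,4s]$ the first four derivatives of $d_i^*$ are bounded by $K$, and its second derivative is at least $c$. At zero, $d_i^*$ and its first derivative vanish, and its second derivative is $1/w_i$.

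We have
$$
H=\max_y\Big\{-y^T\Delta-\tfrac12y^TCy-\sum_id_i^*(y_i)\Big\}. \tag{15}
$$
Indeed, Fenchel's inequality shows that $H$ is at least the right side. For the converse, let $f$ attain $H$ and put $\bar q_i=d_i'(f_i-\Delta_i)$. Stationarity gives $f=-C\bar q$, and substitution gives equality at $y=\bar q$.

*Step 2: coupling the posterior with the prior.* The inequality of Talagrand (1996) states that any $\tilde\Pi\ll\Pi$ has a coupling $g\sim\tilde\Pi$, $g'\sim\Pi$ with
$$
\tfrac12E\|g-g'\|_C^2\le D[\tilde\Pi,\Pi].
$$
Apply it to the posterior, choosing optimal couplings measurably in $z$ (Villani, 2009, Corollary 5.22). Then $g'$ is independent of $z$. The equality case of (12) gives
$$
D\ge E\Big\{\tfrac12\|g-g'\|_C^2+\sum_id_i(u_i)-\epsilon^Tu\Big\}. \tag{16}
$$

Apply Lemma 2 with $\gamma=(I-P)g'$, and put $q=\zeta+r$. The vector $q$ is centred and independent of $Pg'$, and $|q_i|\le2s$. For $0\le\rho\le1/2$ set
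$$
y=\rho\bar q+q,\qquad G_i=d_i(u_i)+d_i^*(y_i)-y_iu_i\ge0 .
$$
The value $d_i^*(y_i)$ is finite, because $y_i$ is the midpoint of $2\rho\bar q_i$ and $2q_i$. Also,
$$
\tfrac12\|g-g'\|_C^2+(y-\epsilon)^T(g-g')\ge-\tfrac12(y-\epsilon)^TC(y-\epsilon).
$$
The integrand in (16) is therefore at least
$$
(y-\epsilon)^T(g'-\Delta)-\tfrac12(y-\epsilon)^TC(y-\epsilon)+\sum_i\{G_i-d_i^*(y_i)\}.
$$
Taking expectations, we obtain
$$
\begin{aligned}
D\ge{}&-\rho\bar q^T\Delta-\tfrac12\rho^2\bar q^TC\bar q-\tfrac12E(\epsilon-q)^TC(\epsilon-q)\\
&+\sum_iE\{q_i\gamma_i-d_i^*(\rho\bar q_i+q_i)+G_i\}.
\end{aligned}\tag{17}
$$

*Step 3: the quadratic term.* Since $\epsilon-q=(I-P)X+e$,
$$
E(\epsilon-q)^TC(\epsilon-q)=EX^TVX+2E(VX)^Te+Ee^TCe .
$$
We have $E|VX|^2\le K\operatorname{tr}V^2$. By Lemma 2, the Cauchy–Schwarz inequality and (11), the last two terms are at most $K\Gamma$.

The first term equals $\sum_iw_iv_i+\sum_{i,j}V_{ij}E\zeta_i\zeta_j$. For jointly normal $U_1,U_2$ and $l$-Lipschitz functions $F_1,F_2$, the Gaussian covariance identity gives
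$$
|\operatorname{Cov}(F_1(U_1),F_2(U_2))|\le l^2|\operatorname{Cov}(U_1,U_2)|.
$$
Thus $|E\zeta_i\zeta_j|\le K|V_{ij}|$, and
$$
E(\epsilon-q)^TC(\epsilon-q)\le\sum_iw_iv_i+K\Gamma. \tag{18}
$$

*Step 4: the coordinate terms.* Put $\varsigma_i=v_i^2+Er_i^2$, so that $\sum_i\varsigma_i\le K\Gamma$. The variables $r_i$ and $\zeta_i$ are bounded by 1. We also have $E\zeta_i^3=0$, $E\zeta_i^4\le Kv_i^2$ and
$$
|\zeta_i-w_i\gamma_i|\le(w_i\gamma_i)^2/s,\qquad |\zeta_i^2r_i|\le\zeta_i^4+r_i^2 .
$$
Consequently
$$
E(q_i-w_i\gamma_i)^2+|Eq_i^3|+Eq_i^4\le K\varsigma_i .
$$
Expand $d_i^*$ to third order at zero, and use the identity
$$
q_i\gamma_i-\frac{q_i^2}{2w_i}=\frac{w_i\gamma_i^2}{2}-\frac{(q_i-w_i\gamma_i)^2}{2w_i}.
$$
This gives
$$
E\{q_i\gamma_i-d_i^*(q_i)\}\ge\tfrac12w_iv_i-K\varsigma_i. \tag{19}
$$

We next show that, for a sufficiently small constant $\rho>0$,
$$
Ed_i^*(\rho\bar q_i+q_i)\le\rho\,d_i^*(\bar q_i)+Ed_i^*(q_i)+K\varsigma_i. \tag{20}
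$$

Suppose that $|\bar q_i|\le s$. Since $Eq_i=0$, we have $|E(d_i^*)'(q_i)|\le KEq_i^2$. Taylor expansion about $q_i$ bounds the left side of (20) by
$$
Ed_i^*(q_i)+K\rho|\bar q_i|Eq_i^2+K\rho^2\bar q_i^2\le Ed_i^*(q_i)+K\rho^2\bar q_i^2+KEq_i^4 .
$$
As $d_i^*(\bar q_i)\ge c\bar q_i^2$, this proves (20) for small $\rho$.

Suppose that $|\bar q_i|>s$. Convexity bounds the left side of (20) by $\frac12d_i^*(2\rho\bar q_i)+KEq_i^2$. The function
$$
y\mapsto\rho\, d_i^*(y)-\tfrac12d_i^*(2\rho y)
$$
increases as $y$ moves away from zero within $d_i'(\mathbb R)$. At $y=\pm s$ it is at least $c_0=(c\rho-K\rho^2)s^2$, which is positive for small $\rho$. Finally, $KEq_i^2\le c_0+K^2Eq_i^4/c_0$. This proves (20) in the second case.

*Step 5: conclusion.* Insert (18)–(20) in (17). The terms $\frac12\sum_iw_iv_i$ cancel. Since $\rho^2\le\rho$, (15) gives $D\ge\rho H-K\Gamma$. This is the first assertion.

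Now take $\rho=0$ in (17). Then (18) and (19) give $\sum_iEG_i\le D+K\Gamma$. Let $\tilde u_i=(d_i^*)'(q_i)$, so that $|\tilde u_i|\le\min(1,K|q_i|)$. We have
$$
G_i=d_i(u_i)-d_i(\tilde u_i)-d_i'(\tilde u_i)(u_i-\tilde u_i)\ge c\,\omega(u_i-\tilde u_i).
$$
Since $\omega(u_i)\le2\omega(u_i-\tilde u_i)+2\tilde u_i^2$, it follows that
$$
E_0\,\omega(u_i)\le K(EG_i+Er_i^2+v_i).
$$
The second assertion follows from $v_i\le2S_{ii}$ and $E|r|^2\le K\Gamma$. $\square$

## Appendix C. The lower bound by the regret term

We distinguish $p_{gp}$ from $p_0$ by a quadratic statistic. Its conditional mean involves nonlinear functions of $g$, and the following inequality shows that monotonicity is enough to retain a determinant. The proof is a change of variables under a monotone shift, a technique treated by Üstünel and Zakai (2000).

**Lemma 4.** *Let $g\sim N(0,C)$, and let $A\succeq0$ commute with $C$. Let $m_1,\dots,m_n$ be continuously differentiable and nondecreasing, and write $m=(m_i(g_i))_{i\le n}$. For $\beta>0$ put $\Lambda=\log(I+\beta^2CA)$. Then*
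$$
E\exp\Big[-\tfrac12m^TAm-\sum_i\Lambda_{ii}1\{m_i'(g_i)<\beta\}\Big]\le\exp(-\tfrac12\operatorname{tr}\Lambda).
$$

*Proof.* Write $g=C^{1/2}\xi$ with $\xi$ standard normal. Put $F=\beta CA\succeq0$ and $M=\operatorname{diag}(m_i'(g_i))$, and consider the map
$$
\xi\mapsto y=\xi+\beta C^{1/2}Am .
$$

This map is injective. If $\xi$ and $\tilde\xi$ have the same image, then $g-\tilde g=-F(m-\tilde m)$. By monotonicity,
$$
0\le(m-\tilde m)^T(g-\tilde g)=-(m-\tilde m)^TF(m-\tilde m)\le0 .
$$
Hence $F(m-\tilde m)=0$. It follows in turn that $g=\tilde g$, $m=\tilde m$ and $\xi=\tilde\xi$.

The Jacobian determinant is $|I+FM|\ge1$. Minimizing $|\xi|^2+|\xi'|^2$ subject to $\xi+\beta C^{1/2}A^{1/2}\xi'=y$ shows that
$$
|\xi|^2+m^TAm\ge y^T(I+\beta^2CA)^{-1}y .
$$
Changing variables therefore gives
$$
E\big\{e^{-m^TAm/2}\,|I+FM|\big\}\le|I+\beta^2CA|^{1/2}=e^{\operatorname{tr}\Lambda/2}. \tag{21}
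$$

Let $J=\{i:m_i'(g_i)\ge\beta\}$. Take an orthonormal eigenbasis $(e_l)$ of the principal submatrix $F_{JJ}$, extended by zeros outside $J$. Monotonicity of the determinant and Jensen's inequality give
$$
\log|I+FM|\ge\sum_l\log(1+\beta e_l^TFe_l)\ge\sum_le_l^T\Lambda e_l=\operatorname{tr}\Lambda-\sum_{i\notin J}\Lambda_{ii}.
$$
Substitution in (21) completes the proof. $\square$

The next lemma is the only place where a third support point is needed. It is a uniform version of the classical construction of an unbiased two-sided test (Lehmann and Romano, 2005, Chapter 4). Here $E_\alpha$ denotes expectation under $p(\cdot\mid\alpha)$.

**Lemma 5.** *Suppose that the family is not binary. For each $\eta\in[-B,B]$ there is a function $\chi$ such that $|\chi|\le K$, $E_\eta\chi=0$, and $E_{\eta+y}\chi\ge\omega(y)$ for all $y\in\mathbb R$.*

*Proof.* Choose $s_1<s_2$ so that each of
$$
I_1=(-\infty,s_1],\qquad I_2=(s_1,s_2],\qquad I_3=(s_2,\infty)
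$$
has positive probability. Under $p(\cdot\mid\eta)$, let $\pi_j$ be the probability of $I_j$, and let $\bar z_j$ be the conditional mean on $I_j$. There is a unique $l\in(0,1)$ with $\bar z_2=l\bar z_1+(1-l)\bar z_3$. Put
$$
\chi=\frac{l}{\pi_1}1_{I_1}-\frac1{\pi_2}1_{I_2}+\frac{1-l}{\pi_3}1_{I_3}.
$$
Then $E_\eta(\chi\phi)=0$ for every affine $\phi$. For an integrable strictly convex $\phi$, subtracting the affine function that agrees with $\phi$ at $s_1$ and $s_2$ shows that $E_\eta(\chi\phi)>0$.

Consider the smooth function
$$
F(\eta,y)=E_{\eta+y}\chi=e^{b(\eta)-b(\eta+y)}E_\eta(\chi e^{yz}).
$$
It is positive for $y\ne0$. At $y=0$ we have $F=\partial_yF=0$ and $\partial_y^2F=E_\eta(\chi z^2)>0$. As $y\to-\infty$ or $y\to\infty$, the distribution concentrates on $I_1$ or $I_3$ respectively, uniformly in $|\eta|\le B$.

Thus $F(\eta,y)/\omega(y)$ extends to a positive continuous function on the compact set $[-B,B]\times[-\infty,\infty]$. Multiplying $\chi$ by a constant gives the result. $\square$

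**Lemma 6.** *For every family, $D+L\ge c\Gamma$. If the family is not binary, then $D\ge c\Gamma$.*

*Proof.* Let $E_{gp}$ denote expectation under the joint law of $(g,z)$ in the fitted model.

*Step 1: an exponential moment.* Let $\psi(z)=(1+e^{-z})^{-1}$, and put
$$
\Psi_i=\psi(z_i)-E_{\eta_i}\psi,\qquad m_i(g_i)=E_{gp}(\Psi_i\mid g).
$$
The derivative $m_i'(g_i)$ is the covariance of $\psi(z)$ and $z$ under $p(\cdot\mid\eta_i+u_i)$. It is positive and continuous. Hence there is a constant $\beta\in(0,1]$ such that
$$
1\{m_i'(g_i)<\beta\}\le\omega(u_i),\qquad m_i(g_i)^2\le K\omega(u_i). \tag{22}
$$

Let $S^\circ$ be $S$ with its diagonal replaced by zero. Its operator norm is at most 1. Put $T=\Psi^TS^\circ\Psi$, so that $E_0T=0$. Given $g$, the vector $\xi=\Psi-m$ has independent centred coordinates bounded by 1, and
$$
T=m^TS^\circ m+2m^TS^\circ\xi+\xi^TS^\circ\xi .
$$

For such a vector, Hoeffding's lemma gives $Ee^{y^T\xi}\le e^{|y|^2/2}$. The Hanson–Wright moment bound for a matrix with zero diagonal and norm at most 1 gives
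$$
E\exp(t\,\xi^TS^\circ\xi)\le\exp\{Kt^2\operatorname{tr}(S^{\circ2})\},\qquad |t|\le c
$$
(Rudelson and Vershynin, 2013, proof of Theorem 1.1). We also have
$$
|S^\circ m|^2\le2m^TSm+2\sum_iS_{ii}m_i^2 .
$$
By the Cauchy–Schwarz inequality, (4) and (22), for all sufficiently small $t\in(0,1)$,
$$
\begin{aligned}
\log E_{gp}(e^{-tT}\mid g)&\le-t\,m^TS^\circ m+Kt^2(|S^\circ m|^2+\Gamma)\\
&\le-\tfrac t2m^TSm+K_1t\sum_iS_{ii}\omega(u_i)+Kt^2\Gamma ,
\end{aligned}
$$
where $K_1$ and $K$ do not depend on $t$.

Define
$$
\Lambda=\log(I+\beta^2tCS),\qquad R=\operatorname{tr}\Lambda,\qquad a_i=K_1tS_{ii}+\Lambda_{ii}.
$$
For $\lambda\ge0$ we have $1+\lambda^2/(1+\lambda)\ge(1+\lambda^2)^{1/2}$. Also $\Lambda\preceq tC$, so $\Lambda_{ii}\le tB$. Together with concavity of the logarithm and (4), these facts give
$$
\tfrac12\beta^2t\,\Gamma\le R\le\Gamma,\qquad \sum_ia_i^2\le Kt^2L+2tBR\le KtR. \tag{23}
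$$
Lemma 4 with $A=tS$, together with (22), now shows that for all sufficiently small $t$,
$$
E_{gp}\exp\Big\{-tT-\sum_ia_i\omega(u_i)\Big\}\le e^{Kt^2\Gamma-R/2}\le e^{-R/4}. \tag{24}
$$

*Step 2: non-binary families.* Let $\chi_i$ be the function of Lemma 5 for $\eta_i$. By Hoeffding's lemma conditionally on $g$, and by (23),
$$
E_{gp}\exp\Big[\sum_ia_i\{\omega(u_i)-\chi_i(z_i)\}\Big]\le\exp\Big(K\sum_ia_i^2\Big)\le e^{R/8}
$$
when $t$ is a sufficiently small constant. Put
$$
\phi(z)=-\tfrac12\Big\{tT+\sum_ia_i\chi_i(z_i)\Big\}.
$$
The last bound, (24) and the Cauchy–Schwarz inequality give $E_{gp}e^\phi\le e^{-R/16}$. Since $E_0\phi=0$, the Donsker–Varadhan inequality yields $D\ge R/16\ge c\Gamma$.

*Step 3: all families.* Fix a constant $t$ for which (24) holds. The joint laws underlying $E_0$ and $E_{gp}$ have the same conditional distribution of $g$ given $z$, so their divergence is $D$. The Donsker–Varadhan inequality and (24) give
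$$
D\ge c\Gamma-\sum_ia_iE_0\,\omega(u_i). \tag{25}
$$

By Lemma 3, $E_0\,\omega(u_i)\le KS_{ii}+h_i$, where $0\le h_i\le1$ and $\sum_ih_i\le K(D+\Gamma)$. The inequality $\log(1+\lambda)\le\lambda/\sqrt{1+\lambda}$ implies $\Lambda\preceq C^{1/2}S^{1/2}$. Hence $\Lambda_{ii}\le(BS_{ii})^{1/2}$ and $a_i^4\le KS_{ii}^2$.

For $0<\vartheta<1$ we have
$$
a_ih_i\le\vartheta h_i+\vartheta^{-3}a_i^4,\qquad a_iS_{ii}\le\vartheta a_i^2+\vartheta^{-1}S_{ii}^2 .
$$
With (23), these inequalities show that the sum in (25) is at most $K\vartheta(D+\Gamma)+K\vartheta^{-3}L$. Taking $\vartheta$ to be a sufficiently small constant gives $\Gamma\le K(D+L)$. $\square$

## Appendix D. Proofs of the main results

*Proof of Theorem 1.* Lemma 1 gives (6). Under (G2), apply it to the minimizer defining $H$, and use $\log|I+\delta^2C^2|\le\delta^2\Gamma$ for $\delta\ge1$. This proves (7).

Lemma 3 gives $H+\Gamma\le K(D+\Gamma)$. By Lemma 6, the right side is at most $KD$ for a non-binary family, and at most $K(D+L)$ for a binary family. This proves (8) and (9). $\square$

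*Proof of Corollary 1.* For every $\vartheta>0$ there is a constant $K_\vartheta$ such that, for all $\lambda\ge0$,
$$
\tfrac12\log(1+\lambda^2)\le\log(1+\lambda)\le\vartheta+K_\vartheta\log(1+\lambda^2).
$$
Thus $E\Gamma_n=o(n)$ if and only if $E\log|I+C|=o(n)$. Now take expectations in (7)–(9), using (4) in the binary case. $\square$

**Remark A.1.** Consider the setting of Wang and Shi (2014), with their growth condition relaxed to (G1). The covariates are independent and identically distributed, and the mean is known and bounded. The kernels $k(\cdot,\cdot;\theta')$ are uniformly bounded and continuous in $\theta'$, and $\hat\theta_n\to\theta$ in probability. Write $C_n(\theta')$ for the covariance matrix of the first $n$ covariates. Assume that $\tau_0$ lies in the RKHS at $\theta$ and that $E\log|I+C_n(\theta)|=o(n)$. We show that $ED_n=o(n)$ when the kernel at $\hat\theta_n$ is used.

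Given $\vartheta>0$, choose a finite sum $f_{\theta'}=\sum_j\alpha_jk(\cdot,y_j;\theta')$ with $\sup|f_\theta-\tau_0|\le\vartheta$. Its supremum norm and its RKHS norm at $\theta'$ are bounded uniformly in $\theta'$. Apply (6) with $f_{\hat\theta_n}$, and bound the last term by $\frac12\log|I+\delta C_n(\hat\theta_n)|$.

By Fischer's inequality, this determinant is at most the product of the determinants of its diagonal blocks of size $m$ and of one remainder block. Put $\phi(y)=y^2e^{\kappa|y|}$. For every neighbourhood $U$ of $\theta$,
$$
\limsup_n\frac{ED_n}{n}\le KE\sup_{\theta'\in U}\phi\{f_{\theta'}(x_1)-\tau_0(x_1)\}+\frac1{2m}E\sup_{\theta'\in U}\log|I+\delta C_m(\theta')| .
$$
The event $\hat\theta_n\notin U$ contributes nothing in the limit, because the bound on $D_n/n$ is uniformly bounded. Shrink $U$ to $\theta$ by dominated convergence. Then let $m\to\infty$ and $\vartheta\to0$.

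**Remark A.2.** To verify Remark 4, put $y=(I+C)^{-1}\Delta$ and suppose that $\max_i|y_i|\le B$. Then $y^T\Delta=y^TCy+|y|^2$. The choice $f=Cy$ gives $H\le Ky^T\Delta$. Evaluating the objective in (15) at $-\rho y$ gives $H\ge(\rho-K\rho^2)y^T\Delta$ for small $\rho$. Hence $H$ has the same order as $\Delta^T(I+C)^{-1}\Delta$.
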